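# Identifiability of Latent Theme Dictionary Models with Arbitrary Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

In the latent theme dictionary model of Fang and Ying, a sentence is formed by selecting distinct patterns from a dictionary and concatenating them in uniformly random order. Their identifiability theory assumes that no pattern repeats an event. We ask which dictionaries the sentences determine when the patterns are arbitrary. For two different dictionaries of at most $n$ patterns, the laws of the sentences that use every pattern are shown to be at total variation distance at least $1/(48n^2)$, apart from two explicit families in which they coincide. In the first family all patterns are powers of one string. In the second each dictionary has two patterns, as in $\{a,bab\}$ and $\{aba,b\}$. The bound does not depend on the pattern lengths, and its order is optimal. When sentence boundaries are observed, it yields a necessary and sufficient condition for identifiability of the model with an unknown number of classes. We also prove that the set of possible sentences alone determines every dictionary containing at most three powers of any one string. The number three cannot be increased.

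## 1. Introduction

*Process data* record the actions that a person takes while working on a task. Certain short action sequences recur as units, but a log file does not show where one unit ends and the next begins. Before an estimated collection of units is interpreted, one needs to know whether a different collection would have produced the same data.

Deng, Geng and Liu (2014) introduced the theme dictionary model for unordered patterns. Fang and Ying (2019) added event order, latent classes and gap times, obtaining the latent theme dictionary model (LTDM). They proved identifiability under four conditions, A1, A2, C1 and C2, using the theorem of Kruskal (1977). Assumption A2 says that the events within each pattern are distinct. They showed that two dictionaries satisfying A2 are equal if they generate the same sentences, and motivated the assumption by the pair
$$\{a,a^2,a^3,a^6\},\qquad \{a,a^2,a^4,a^5\},\tag{1}$$
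both of which generate exactly the strings $a^k$, $0\le k\le 12$. Yet A2 excludes much more than (1). For instance, it excludes the routine "apply, change a setting, apply".

General results on mixtures (Allman, Matias and Rhodes, 2009; Vandermeulen and Scott, 2019) can identify the sentence law of each class, but do not say whether that law determines the patterns. Related string problems include reconstruction from substring compositions (Acharya et al., 2015) and the torn-paper channel (Shomorony and Vahid, 2021). There the pieces are observed and the whole string is sought. Here whole strings are observed and the pieces are sought.

This paper determines what happens when A2 is removed. The central case is that of a sentence using every pattern of the dictionary. Its law determines the dictionary, with two explicit families of exceptions. Moreover, two such laws for dictionaries of at most $n$ patterns are either equal or at distance at least $1/(48n^2)$, although a single sentence may have probability $1/n!$. From this we classify all non-identifiable LTDMs with observed sentence boundaries, allowing pattern probabilities equal to one and assuming none of A1, A2, C1 and C2. A separate argument shows that two different dictionaries can generate the same sentences only if each contains four powers of one string, as in (1).

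Section 2 recalls the model. Section 3 states the identifiability results, and Section 4 gives a finite-sample consequence. Section 5 discusses limitations. The known results that we use are listed in Appendix A, and the proofs are in Appendix B.

## 2. Latent Theme Dictionary Model

Let $\mathcal E$ be a finite set of events. A *pattern* is a nonempty finite string of events, and $|w|$ is the length of $w$. A *dictionary* $\mathcal D$ is a finite nonempty set of patterns. Its *total length* is $\sum_{w\in\mathcal D}|w|$. Two patterns *commute* if $uv=vu$, or equivalently if they are powers of the same string. A pattern is *primitive* if it is not a power of a shorter one.

A *sentence* is a concatenation, without separators, of distinct patterns of $\mathcal D$. We write $\mathcal O(\mathcal D)$ for the set of sentences, including the empty one. A sentence is *full* if it uses every pattern. For a finite set $S$ of patterns, $U_S$ is the law of their concatenation in uniformly random order.

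A class is described by a nonzero, finitely supported function $\theta$ from patterns to $[0,1]$, with dictionary $\mathcal D_\theta=\{w:\theta_w>0\}$. Its sentence law is
$$P_\theta=\sum_{S\subset\mathcal D_\theta}\ \prod_{w\in S}\theta_w\prod_{w\in\mathcal D_\theta\setminus S}(1-\theta_w)\;U_S.\tag{2}$$
We call $w$ *compulsory* if $\theta_w=1$ and *optional* if $0<\theta_w<1$.

In the LTDM, an examinee belongs to class $j\in\{1,\dots,J\}$ with probability $\pi_j>0$. Independently of the class, the number $K$ of sentences is Poisson with mean $\kappa>0$. Given the class and $K$, the sentences are independent with law $P_{\theta_j}$, and the gap times preceding the events are independent exponentials with rate $\lambda_j>0$. The pairs $(\theta_j,\lambda_j)$ are distinct. As in the likelihood and proofs of Fang and Ying (2019), the division into sentences is observed, empty sentences included. The division of a sentence into patterns is not.

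**Definition 1.** An LTDM is *identifiable* if every LTDM with the same data distribution, whatever its dictionaries and number of classes, has the same parameters up to a permutation of class labels.

## 3. Identifiability

We call two different dictionaries $\mathcal D,\mathcal D'$ *confounded* if one of the following holds.

- **B1.** All patterns of $\mathcal D\cup\mathcal D'$ commute, and the two total lengths are equal.
- **B2.** There are patterns $s,t$ with $st\ne ts$, and nonnegative integers with $i+j=i'+j'$, such that
$$\mathcal D=\{(st)^is,\ (ts)^jt\},\qquad \mathcal D'=\{(st)^{i'}s,\ (ts)^{j'}t\}.$$

Under B1 both dictionaries have the same single full sentence. Under B2 both give probability $1/2$ to each of $(st)^{i+j+1}$ and $(ts)^{i+j+1}$. Thus confounded dictionaries satisfy $U_{\mathcal D}=U_{\mathcal D'}$.

**Example 1.** The dictionaries $\{a,bab\}$ and $\{aba,b\}$ satisfy B2. Add the pattern $ab$ to each. In both enlarged dictionaries, five of the six orders give
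$$bababa,\quad babaab,\quad abbaba,\quad ababab,\quad ababab.$$
The sixth gives $aabbab$ in the first dictionary and $abaabb$ in the second.

Larger dictionaries can therefore share most of their full sentences. Our main theorem limits how far this can go. Write $d$ for total variation distance.

**Theorem 1.** *Let $\mathcal D\ne\mathcal D'$ have at most $n$ patterns each. If they are not confounded, then*
$$d(U_{\mathcal D},U_{\mathcal D'})\ge\frac1{48n^2}.$$
*For every odd $n\ge5$, there are two different, non-confounded dictionaries of $n$ patterns over two events for which this distance is at most $56/(n-1)^2$.*

The proof has two main ideas. If a full sentence is closed into a circle, its starting point is uniform among the hidden junctions, and this reveals the number of patterns. Once that number is known, the end of a pattern shows up as a fractional part in the suitably scaled probability of a prefix. The cases that escape these arguments lead to B1 and B2.

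We next allow arbitrary pattern probabilities.

**Theorem 2.** *Let $\theta\ne\theta'$. Then $P_\theta=P_{\theta'}$ if and only if one of the following holds.*

*(a) All patterns of $\mathcal D_\theta\cup\mathcal D_{\theta'}$ commute, the optional patterns and their probabilities are the same, and the two sets of compulsory patterns have the same total length.*

*(b) All patterns of both classes are compulsory, and $\mathcal D_\theta,\mathcal D_{\theta'}$ satisfy B2.*

Call $\theta$ *ambiguous* if it belongs to a pair $\theta\neq\theta'$ of type (a) or (b).

**Theorem 3.** *An LTDM is identifiable if and only if none of $\theta_1,\dots,\theta_J$ is ambiguous.*

**Corollary 1.** *An LTDM is identifiable if each class has at least one of the following properties: it has no compulsory pattern; its dictionary satisfies A2; or it has at least three patterns, not all commuting.*

In particular, the fourth simulation setting of Fang and Ying (2019), described there as non-identifiable because it fails C1, is identifiable. Its five classes are distinct and have no compulsory patterns. The merging of two classes in that experiment must therefore come from the sample size or the algorithm.

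The preceding results rely on the uniform ordering of patterns. The next one uses no probabilities. For a primitive pattern $p$, let $\Sigma_p(\mathcal D)$ be the set of subset sums of $\{k:p^k\in\mathcal D\}$.

**Theorem 4.** *If $\mathcal O(\mathcal D)=\mathcal O(\mathcal D')$, then $\Sigma_p(\mathcal D)=\Sigma_p(\mathcal D')$ for every primitive $p$. If $\mathcal D$ contains at most three powers of $p$, then $\mathcal D'$ contains exactly the same powers of $p$. Hence a dictionary with no four mutually commuting patterns is determined, among all dictionaries, by its set of sentences.*

The pair (1) shows that three cannot be replaced by four. Under A2 no two distinct patterns commute, so Theorem 4 contains Corollary 1 of Fang and Ying (2019). It also removes their restriction on the competing dictionary. Since only the support matters, it applies to dependent selections and non-uniform orders, provided that every ordered selection of distinct patterns has positive probability.

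## 4. Dictionary Recovery

The consistency proof of Fang and Ying (2019) works on the event that every possible sentence has been observed, which can require $n!$ or more observations. Theorem 1 shows that polynomially many full sentences suffice.

Suppose that $\mathcal D$ is known to have at most $n$ patterns, and let $E_0,\dots,E_m$ be independent with law $U_{\mathcal D}$. Take as candidates the dictionaries obtained by cutting $E_0$ into at most $n$ distinct patterns. Following Yatracos (1985), let $\hat{\mathcal D}$ be a candidate $\mathcal C$ minimizing
$$\max_A\Big|U_{\mathcal C}(A)-\frac1m\sum_{i=1}^m\mathbf 1\{E_i\in A\}\Big|,$$
where $A$ ranges over the sets $\{E:U_{\mathcal C_1}(E)>U_{\mathcal C_2}(E)\}$ for pairs of candidates.

**Theorem 5.** *Suppose that $\mathcal D$ has total length $N$ and is not confounded with any dictionary. If $0<\delta<1$ and*
$$m\ge5000\,n^4\{2n\log N+\log(2/\delta)\},$$
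*then $P(\hat{\mathcal D}=\mathcal D)\ge1-\delta$.*

By the second part of Theorem 1, every estimator needs at least order $n^2$ full sentences for some dictionaries.

## 5. Discussion

Repeated events are by themselves no obstacle to identifiability. With sentence boundaries observed, an LTDM can fail to be identifiable only through a class that has compulsory patterns and either uses powers of a single string or uses exactly two patterns.

Several limitations remain. First, the estimator in Section 4 is an exhaustive search, and its sample bound does not match the lower bound. Second, that bound counts full sentences, which have probability $\prod_{w\in\mathcal D_\theta}\theta_w$ under (2) and may be rare. Third, for four or more commuting patterns, Theorem 4 gives only a necessary condition for equal sentence sets. Adding $b$ to both dictionaries in (1) preserves the condition, but only the first then generates $aba^3$.

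## References

Acharya, J., Das, H., Milenkovic, O., Orlitsky, A. and Pan, S. (2015). String reconstruction from substring compositions. *SIAM J. Discrete Math.*, 29, 1340–1371.

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 37, 3099–3132.

Bergman, G. M. (1969). Centralizers in free associative algebras. *Trans. Amer. Math. Soc.*, 137, 327–344.

Deng, K., Geng, Z. and Liu, J. S. (2014). Association pattern discovery via theme dictionary models. *J. R. Statist. Soc. B*, 76, 319–347.

Dolce, F., Restivo, A. and Reutenauer, C. (2019). Some variations on Lyndon words. arXiv:1904.00954.

Durand, F. (1998). A characterization of substitutive sequences using return words. *Discrete Math.*, 179, 89–101.

Fang, G. and Ying, Z. (2019). Latent theme dictionary model for finding co-occurrent patterns in process data. arXiv:1911.01516.

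Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra Appl.*, 18, 95–138.

Lothaire, M. (1997). *Combinatorics on Words*. Cambridge University Press.

Shomorony, I. and Vahid, A. (2021). Torn-paper coding. *IEEE Trans. Inform. Theory*, 67, 7904–7913.

Sylvester, J. J. (1878). Proof of the hitherto undemonstrated fundamental theorem of invariants. *Phil. Mag.*, 5, 178–188.

Vandermeulen, R. A. and Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. *Ann. Statist.*, 47, 2704–2733.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13, 768–774.

## Appendix A: Known Results

Fix an order on $\mathcal E$ and let $<$ be the lexicographic order. Put $u^\omega=uuu\cdots$. Write $u\prec v$ if $u^\omega<v^\omega$, and $u\preceq v$ if $u^\omega\le v^\omega$.

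**Lemma 1** (Lothaire, 1997; Bergman, 1969; Dolce et al., 2019, Corollaries 12 and 13). *Every pattern is a power of a unique primitive pattern, its root. Two patterns $u,v$ commute if and only if they have the same root, if and only if $u^\omega=v^\omega$. Furthermore, $u\prec v$ if and only if $uv<vu$, and in that case $u\prec uv\prec vu\prec v$.*

**Lemma 2** (Vandermeulen and Scott, 2019). *Let $Q_1,\dots,Q_J$ be distinct probability measures, with positive weights $\pi_j$ summing to one. Then $\sum_j\pi_jQ_j^{\otimes 2J}$ determines $\sum_j\pi_j\delta_{Q_j}$ among all finitely supported mixing distributions.*

**Lemma 3** (Sylvester, 1878). *Gaussian binomial coefficients are unimodal polynomials. Equivalently, the sum of a uniformly random $h$-element subset of $r$ consecutive integers has a unimodal mass function on $\mathbb Z$.*

## Appendix B: Proofs

Let $M(S)$ be the lexicographically largest concatenation of all patterns in $S$, with $M(\emptyset)$ empty. We use three facts.

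- **F1.** $M(S)$ is obtained by listing $S$ in nonincreasing $\preceq$-order. This follows from Lemma 1 by exchanging adjacent patterns.
- **F2.** Replacing a pattern of $S$ by a new, lexicographically larger pattern of the same length strictly increases $M(S)$. Indeed, it increases the concatenation in every order.
- **F3.** A nonempty concatenation of patterns that are all $\preceq p$ is $\preceq p$, and it commutes with $p$ only if all of them do. A nonempty concatenation of patterns that are all $\succ p$ is $\succ p$. Both follow from Lemma 1 by induction.

The following lemma is proved at the end of this appendix.

**Lemma 4.** *Let $\mathcal C$ have $k$ patterns, not all commuting, and let $\gamma$ be the longest common prefix of its full sentences. Then $\gamma$ is shorter than these sentences. For every event $e$, the event following $\gamma$ differs from $e$ with $U_{\mathcal C}$-probability at least $1/k$. In particular, every atom of $U_{\mathcal C}$ has mass at most $1-1/k$.*

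### Proof of Theorem 1

We may take $n=\max(|\mathcal D|,|\mathcal D'|)$. Assume
$$\varepsilon:=d(U_{\mathcal D},U_{\mathcal D'})<\frac1{48n^2}.$$
The dictionaries then share a full sentence. So $n\ge2$, and they have the same event counts and the same total length $N$. We prove that they are confounded by induction on $N$, over all event sets. Step 1 removes common first and last events. Step 2 shows that the sizes agree. Step 3 isolates one exceptional pattern, and Step 4 derives B2. Step 5 constructs the close pairs.

**Step 1: First and last events.** Let $f_{\mathcal D}(y)$ be the number of patterns of $\mathcal D$ having $y$ as a prefix, possibly the whole pattern. A full sentence begins with the event $a$ with probability $f_{\mathcal D}(a)/|\mathcal D|$. Distinct fractions with denominators at most $n$ differ by at least $1/n^2$. Hence
$$\frac{f_{\mathcal D}(a)}{|\mathcal D|}=\frac{f_{\mathcal D'}(a)}{|\mathcal D'|}\quad\text{for every event }a,\tag{3}$$
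and the same holds for last events.

Suppose that all patterns of $\mathcal D$, and hence of $\mathcal D'$, begin with $a$. If no other event occurs, B1 holds. Otherwise cut every pattern just before each $a$, and regard each distinct block as a new event. This is coding by return words, as in Durand (1998). The decoding map is injective and respects concatenation. The coded dictionaries are therefore different and have the same sizes and the same $\varepsilon$ as before, but their total length is smaller. By induction they are confounded. Decoding preserves B1 and B2, so we are done.

A common last event is treated symmetrically. We may thus assume that each dictionary has at least two first events and at least two last events.

**Step 2: The sizes agree.** Suppose that $|\mathcal D|=n>k=|\mathcal D'|$. Choose a first event $a$ with probability $\rho\in(0,1/2]$, and a last event $b$ with probability in $(0,1/2]$. By (3), every first event $c$ satisfies $f_{\mathcal D}(c)>f_{\mathcal D'}(c)\ge1$. Consequently,
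$$2\le n\rho\le n-2,\qquad (n-k)\rho\ge1.\tag{4}$$

For a full sentence $E$, let $Y(E)$ count the occurrences of $ba$ when $E$ is read around a circle. Let $W(E)$ indicate that $E$ ends with $b$ and begins with $a$.

An ordering of $\mathcal D$ induces a circular order with $n$ junctions. Let $Z$ count the junctions at which a pattern ending with $b$ is followed by one beginning with $a$. Then $Y-Z$ is constant, since it counts occurrences inside patterns. Given the circular order, the starting junction is uniform, so the conditional mean of $W$ is $Z/n$.

For two independent full sentences of $\mathcal D$, put
$$\Delta=\mathbb E|Y_1-Y_2|,\qquad \Gamma=\mathbb E\big[\operatorname{sgn}(Y_1-Y_2)(W_1-W_2)\big].$$
Define $\Delta',\Gamma'$ in the same way for $\mathcal D'$. Conditioning on both circular orders gives $\Delta=n\Gamma$ and $\Delta'=k\Gamma'$. The two product laws are within distance $2\varepsilon$, and $0\le|Y_1-Y_2|\le n$ under both. Thus $|\Delta-\Delta'|\le2n\varepsilon$ and $|\Gamma-\Gamma'|\le4\varepsilon$, whence
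$$(n-k)\Delta=n\{(\Delta-\Delta')+k(\Gamma'-\Gamma)\}\le6n^2\varepsilon.\tag{5}$$

We now bound $\Delta$ from below. Let $A(v)$ indicate that $v$ begins with $a$, and $B(u)$ that $u$ ends with $b$. Fix $w\in\mathcal D$ with $B(w)=1$. Generate the circular order by arranging $\mathcal D\setminus\{w\}$ uniformly on a circle and inserting $w$ at a uniform junction. Insertion between $u$ and $v$ changes the junction count by
$$B(u)A(w)+A(v)-B(u)A(v)=A(w)+\{1-B(u)\}\{A(v)-A(w)\}.$$
Given the smaller circle, $Z$ therefore takes two different values with probabilities $\tau$ and $1-\tau$. Here $\tau$ is the fraction of its $n-1$ junctions with $B(u)=0$ and $A(v)\ne A(w)$.

Let $h$ be the number of patterns $v$ with $A(v)\ne A(w)$. Then $h\in\{n\rho,n(1-\rho)\}$, so $h\le n-2$ and
$$1-\tau\ge\frac{n-1-h}{n-1}\ge\frac{n-h}{2n}.$$
The predecessor of each such $v$ on the smaller circle is uniform among $n-2$ patterns, of which at least $n/2-1$ have $B=0$. Hence $\mathbb E\tau\ge h/(2n)$. For every integer $z$,
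$$P(Z\ne z)\ge\mathbb E[\tau(1-\tau)]\ge\frac{h(n-h)}{4n^2}=\frac{\rho(1-\rho)}4\ge\frac\rho8 .$$
It follows that $\Delta\ge P(Z_1\ne Z_2)\ge\rho/8$. With (4) and (5) this gives $1/8\le6n^2\varepsilon$, a contradiction. Both dictionaries therefore have $n$ patterns.

**Step 3: An exceptional pattern.** Let $x$ be a shortest pattern belonging to exactly one of the dictionaries, say $x\in\mathcal D$. Put $\mathcal C=\mathcal D\setminus\{x\}$.

For nonempty $y$, let $F_{\mathcal D}(y)$ be the probability that a full sentence begins with $y$. Classifying by the pattern that covers the last event of $y$ gives
$$F_{\mathcal D}(y)=\frac{f_{\mathcal D}(y)}n+\sum_{r=1}^{n-1}\ \sum_{y=w_1\cdots w_rz}\frac{f_{\mathcal D}(z)-\#\{i:z\text{ is a prefix of }w_i\}}{n(n-1)\cdots(n-r)}.\tag{6}$$
The inner sum is over distinct $w_1,\dots,w_r\in\mathcal D$ and nonempty $z$.

We claim that $f_{\mathcal D}(y)=f_{\mathcal D'}(y)$ whenever $|y|\le|x|$. The double sum in (6) involves only strings shorter than $y$. By the choice of $x$ and induction on $|y|$, it is the same for both dictionaries. The two integers thus differ by at most $n\varepsilon<1$, which proves the claim.

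Now take $y=xa$ for an arbitrary event $a$. The double sums agree except for the term $r=1$, $w_1=x$, $z=a$, which is present only for $\mathcal D$. Therefore
$$n(n-1)\{F_{\mathcal D}(xa)-F_{\mathcal D'}(xa)\}=(n-1)\{f_{\mathcal D}(xa)-f_{\mathcal D'}(xa)\}+f_{\mathcal C}(a).$$
The right side is an integer and the left side has absolute value less than one, so both vanish. Thus $n-1$ divides $f_{\mathcal C}(a)$ for every $a$.

Since $|\mathcal C|=n-1$, all patterns of $\mathcal C$ begin with the same event, which we now call $a$. The same argument for suffixes shows that they all end with the same event $b$. By Step 1, $x$ begins with some $a'\ne a$ and ends with some $b'\ne b$.

**Step 4: Derivation of B2.** By (3), exactly one pattern of $\mathcal D'$ begins with $a'$, and the others begin with $a$. Likewise, exactly one ends with $b'$, and the others end with $b$. If these two special patterns were different, a full sentence would begin with $a'$ and end with $b'$ with probability $1/\{n(n-1)\}$ under $U_{\mathcal D'}$, against zero under $U_{\mathcal D}$. So they are one pattern $x'$. We have $x'\ne x$, hence $x'\notin\mathcal D$, and hence $|x'|\ge|x|$.

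Put $\mathcal C'=\mathcal D'\setminus\{x'\}$, and let $V\sim U_{\mathcal C}$ and $V'\sim U_{\mathcal C'}$. We apply $d$ to random strings through their laws. Beginning with $a'$ has probability $1/n$ under both full-sentence laws, as does ending with $b'$. Conditioning on each in turn gives
$$d(xV,x'V')\le n\varepsilon,\qquad d(Vx,V'x')\le n\varepsilon .$$
Because $n\varepsilon<1$, there are nonempty strings $y,y'$ such that
$$x'=xy=y'x,\qquad d(V,yV')\le n\varepsilon,\qquad d(V,V'y')\le n\varepsilon.\tag{7}$$

We show that $V'$ is constant. Let $\ell(E)$ be the length of the longest common prefix of $E$ and $y^\omega$. If the patterns of $\mathcal C'$ do not all commute, take $\gamma$ from Lemma 4 and set $l=\ell(\gamma)$. Then $l<|V'|$ and $P(\ell(V')=l)\ge1/(n-1)$. This is the lemma when $\gamma$ is a prefix of $y^\omega$, and otherwise the probability is one.

Now $\ell(V'y')\le l$ exactly when $\ell(V')\le l$, whereas $\ell(yV')=|y|+\ell(V')$. Consequently,
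$$2n\varepsilon\ge P\{\ell(V'y')\le l\}-P\{\ell(yV')\le l\}\ge P\{\ell(V')=l\}\ge\frac1{n-1},$$
a contradiction. So the patterns of $\mathcal C'$ commute, and $V'$ is a constant $v'$. By (7), $V$ has an atom of mass at least $1-n\varepsilon>1-1/(n-1)$. Lemma 4 shows that the patterns of $\mathcal C$ also commute. Thus $V$ is a constant $v$, and
$$v=yv'=v'y'.\tag{8}$$

Suppose that $n\ge3$. Let $p$ and $q$ be the common roots of $\mathcal C$ and $\mathcal C'$. Under $U_{\mathcal D}$, a sentence begins with $a$ and ends with $b$ with probability $(n-2)/n>\varepsilon$. Some such sentence is therefore full for both dictionaries:
$$p^ixp^{i'}=q^jx'q^{j'},\qquad i,i',j,j'\ge1.$$
Here $v=p^{i+i'}$, and $v'=q^{j+j'}$ is a prefix of $v$ by (8). The roots begin with $a$, while $x$ and $x'$ begin with $a'$. The longest common prefix of this sentence and $v$ is thus both $p^i$ and $q^j$. Hence $p=q$. By (8), $y$ is then a power of $p$ and ends with $b$. But $x'=xy$ ends with $b'$, a contradiction.

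Therefore $n=2$, $\mathcal D=\{x,v\}$ and $\mathcal D'=\{x',v'\}$. By (7) and (8),
$$y'(xv')=xyv'=(xv')y'.$$
So $xv'$ and $y'$ are powers of a primitive pattern $p$, say $y'=p^r$. Write $x=p^is$, where $p=st$ and $t$ is nonempty. Then $v'=(ts)^{j'}t$ for some $j'\ge0$, and
$$x=(st)^is,\qquad v=v'y'=(ts)^{j'+r}t,\qquad x'=y'x=(st)^{i+r}s.$$
If $st=ts$, then $x$ and $v$ would commute, although they begin with different events. Hence $st\ne ts$, and B2 holds. This completes the induction.

**Step 5: Sharpness.** Let $n=2r+3$, take two different events $a,b$, and put
$$\mathcal D_0=\{b,a^5,a^6,\dots,a^{2r+4}\},\qquad \mathcal D=\mathcal D_0\cup\{a,a^4\},\qquad \mathcal D'=\mathcal D_0\cup\{a^2,a^3\}.$$
These dictionaries are not confounded. They have equal total length, and a full sentence is determined by the number of $a$'s before $b$.

Order the patterns by independent uniform labels on $[0,1]$, and condition on the label $\xi$ of $b$. The generating functions of this number under the two dictionaries differ by
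$$\int_0^1\xi(1-\xi)\,z(1+z)(1-z)^2\,G_1(z)G_2(z)\,d\xi,$$
where
$$G_1(z)=\prod_{k=5}^{r+4}(1-\xi+\xi z^k),\qquad G_2(z)=\prod_{k=r+5}^{2r+4}(1-\xi+\xi z^k).$$

Each $G_i$ is a binomial mixture over $h$ of the generating functions of the laws in Lemma 3. For $0<h<r$, the atoms of such a law are at most
$$\min\Big\{\frac1{r-h+1},\frac1{h+1}\Big\}\le\frac2{r+2}.$$
To see this, draw the subset, or its complement, one element at a time and condition on all draws but the last.

Let $\|\cdot\|$ be the sum of the absolute values of the coefficients, which is submultiplicative. If $G$ generates a unimodal law, then $\|(1-z)G\|$ is twice its largest atom. Thus
$$\|(1-z)G_i\|\le\frac4{r+2}+2\xi^r+2(1-\xi)^r.$$
Total variation distance is half the norm of the difference, and $\|z(1+z)\|=2$. Hence
$$
\begin{aligned}
d(U_{\mathcal D},U_{\mathcal D'})&\le3\int_0^1\xi(1-\xi)\Big\{\frac{16}{(r+2)^2}+4\xi^{2r}+4(1-\xi)^{2r}\Big\}d\xi\\
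&=\frac8{(r+2)^2}+\frac{24}{(2r+2)(2r+3)}\le\frac{14}{(r+1)^2}=\frac{56}{(n-1)^2}.\qquad\blacksquare
\end{aligned}
$$

### Proof of Theorem 2

Both (a) and (b) clearly give equal laws. Conversely, suppose that $P_\theta=P_{\theta'}$, and write $\mathcal D=\mathcal D_\theta$ and $\mathcal D'=\mathcal D_{\theta'}$. Conditioning on the greatest possible sentence length $N$ gives $U_{\mathcal D}=U_{\mathcal D'}$. By Theorem 1, one of three cases occurs.

*Case 1: all patterns of $\mathcal D\cup\mathcal D'$ have a common root $p$.* A sentence is $p^X$ for a random integer $X$. The least possible value of $X$ gives the total length of the compulsory patterns. The generating function of $X$, divided by its lowest term, is $\prod_k(1+\varphi_kz^k)$. Here $\varphi_k=\theta_{p^k}/(1-\theta_{p^k})$ if $p^k$ is optional, and $\varphi_k=0$ otherwise. The coefficient of $z^k$ is $\varphi_k$ plus a polynomial in $\varphi_1,\dots,\varphi_{k-1}$. So all the $\varphi_k$ are determined, and (a) holds.

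*Case 2: $\mathcal D=\mathcal D'$.* Put $\psi_w=(1-\theta_w)/\theta_w$ for $w\in\mathcal D$, and define $\psi'_w$ likewise. Dividing (2) by the probability of length $N$ yields
$$\sum_{R\subset\mathcal D}\Big(\prod_{w\in R}\psi_w-\prod_{w\in R}\psi'_w\Big)U_{\mathcal D\setminus R}=0.$$
Let $l$ be the least length of a pattern with $\psi_w\ne\psi'_w$, and restrict this identity to strings of length $N-l$. Sets $R$ with two or more elements then contain only shorter patterns, so their terms vanish. This leaves
$$\sum_{w\in\mathcal D,\ |w|=l}(\psi_w-\psi'_w)\,U_{\mathcal D\setminus\{w\}}=0.$$
Let $w$ be the lexicographically smallest pattern with a nonzero coefficient. For every other such $\tilde w$, F2 gives $M(\mathcal D\setminus\{w\})>M(\mathcal D\setminus\{\tilde w\})$. Exactly one term is therefore nonzero at the string $M(\mathcal D\setminus\{w\})$, a contradiction.

*Case 3: $\mathcal D\ne\mathcal D'$ and B2 holds.* The dictionaries are disjoint. Otherwise their remaining patterns would have equal lengths, and F2 would contradict $M(\mathcal D)=M(\mathcal D')$. Write $\mathcal D=\{u,v\}$. If $\theta_u<1$, the sentence $v$ has positive probability. It is neither empty nor full, so it must be a pattern of $\mathcal D'$, which is impossible. By symmetry all four patterns are compulsory, and (b) holds. $\blacksquare$

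### Proof of Theorem 3 and Corollary 1

The law of $K$ determines $\kappa$. Let $Q_{\theta,\lambda}$ be the joint law of one sentence and its gap times. A nonempty sentence has positive probability, so $Q_{\theta,\lambda}=Q_{\theta',\lambda'}$ if and only if $P_\theta=P_{\theta'}$ and $\lambda=\lambda'$.

Suppose that no $\theta_j$ is ambiguous. By Theorem 2, the measures $Q_j=Q_{\theta_j,\lambda_j}$ are distinct, and each arises from only one pair $(\theta,\lambda)$. Given $K=2J$, the data have law $\sum_j\pi_jQ_j^{\otimes2J}$. Lemma 2 determines the $Q_j$ and their weights, and hence all parameters.

If some $\theta_j$ is ambiguous, replace it by a different $\theta'_j$ with the same sentence law. Merge two classes if they now coincide. This changes the parameters but not the data distribution, which proves the theorem.

For the corollary, an ambiguous class has a compulsory pattern, and either all its patterns commute or it has exactly two. It also violates A2. In case (a), two different sets of positive exponents have the same sum. That sum is at least three, so each set contains an exponent greater than one. In case (b), $i+j\ge1$, so some pattern contains $s$ twice or $t$ twice. $\blacksquare$

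### Proof of Theorem 4

Like Lemma 2 of Fang and Ying (2019), the proof examines an extremal sentence. We use the lexicographic maximum and compare its prefixes under $\prec$, in the spirit of the prefix descriptions of Lyndon factorizations in Dolce et al. (2019).

Let $p_1\succ\dots\succ p_h$ be the roots occurring in $\mathcal D$, and let $s_i=\max\Sigma_{p_i}(\mathcal D)$. By F1,
$$M:=M(\mathcal D)=p_1^{s_1}\cdots p_h^{s_h}.$$
This is the largest of the longest sentences, so $\mathcal O(\mathcal D)$ determines it. Every sentence extends to a full one. Hence
$$\text{every prefix of a sentence is}\ \le\ \text{the prefix of $M$ of the same length.}\tag{9}$$
Put $X_i=p_1^{s_1}\cdots p_i^{s_i}$, with $X_0$ empty, and let
$$\mathcal Y_i=\{y\text{ nonempty}: X_{i-1}y\text{ is a prefix of }M\text{ and belongs to }\mathcal O(\mathcal D)\}.$$

*Claim: the $\preceq$-greatest elements of $\mathcal Y_i$ are exactly the strings $p_i^k$ with $0\ne k\in\Sigma_{p_i}(\mathcal D)$.*

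These strings clearly belong to $\mathcal Y_i$. Take any $y\in\mathcal Y_i$, and let $X_{i-1}y$ be a concatenation of $S\subset\mathcal D$. By (9) and the definition of $M(S)$, we have $X_{i-1}y=M(S)$. Let $H=\{w\in\mathcal D:w\succ p_i\}$, and put
$$u=M(S\cap H),\qquad t=M(H\setminus S),\qquad z=M(S\setminus H).$$
By F1, $uz=X_{i-1}y$. Also $|ut|=|X_{i-1}|$, so $|z|=|t|+|y|$ and $z$ ends with $y$. By F3, $z\preceq p_i$.

If $t$ is empty, then $y=z$. By F3, either $y\prec p_i$, or $S\setminus H$ consists of powers of $p_i$ and $y$ is one of the listed strings.

If $t$ is nonempty, then $t\succ p_i\succeq z$, so $tz>zt$. Let $z^*$ be the prefix of $tz$ of length $|z|$. Then $z^*\ge z$. On the other hand, $utz$ is a sentence and $uz$ is a prefix of $M$, so (9) gives $uz^*\le uz$. Hence $z=z^*$ begins with $t$, and therefore $z=ty$. Since $t\succ ty$, Lemma 1 gives $y\prec ty\preceq p_i$. This proves the claim.

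Once $X_{i-1}\ne M$ is known, $\mathcal O(\mathcal D)$ determines $\mathcal Y_i$. By the claim it determines $p_i$, $\Sigma_{p_i}(\mathcal D)$ and $X_i$. Starting from $X_0$ and stopping at $M$, we recover all the roots and their subset sums.

It remains to show that a set $I$ of at most three positive integers is determined by its subset sums among all finite sets of positive integers. For any such finite set, the largest subset sum is the total. The two smallest positive subset sums are its two smallest elements, when these exist. This settles $|I|\le2$.

Let $I=\{k_1<k_2<k_3\}$, and let $I'$ have the same subset sums. Its two smallest elements are $k_1,k_2$, and its other elements sum to $k_3$. Each of those is a subset sum of $I$ in $(k_2,k_3]$, so it equals $k_1+k_2$ or $k_3$. Since they are distinct and sum to $k_3$, there is exactly one of them. Thus $I'=I$. $\blacksquare$

### Proof of Theorem 5

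Condition on $E_0$. There are at most $N^n$ candidates, and $\mathcal D$ is among them. There are therefore at most $N^{2n}$ test sets $A$. Put $\eta=1/(100n^2)$. By Hoeffding's inequality, all their empirical frequencies are within $\eta$ of $U_{\mathcal D}(A)$, except with probability at most
$$2N^{2n}\exp(-2m\eta^2)\le\delta.$$
When this holds, the criterion is at most $\eta$ at $\mathcal D$, and hence at $\hat{\mathcal D}$. The test set for the pair $(\hat{\mathcal D},\mathcal D)$ then gives
$$d(U_{\hat{\mathcal D}},U_{\mathcal D})\le2\eta<\frac1{48n^2}.$$
Theorem 1 implies that $\hat{\mathcal D}=\mathcal D$. $\blacksquare$

### Proof of Lemma 4

Exchanging two adjacent noncommuting patterns changes a full sentence. So $\gamma$ is a proper prefix, and at least two different events can follow it.

Consider an ordering that starts with the pattern $w$, and write its concatenation as $wE$. Then $Ew$ is also a full sentence and begins with $\gamma$. Both $w\gamma$ and $wE$ are therefore prefixes of $wEw$, and both are longer than $\gamma$. They must have the same event in position $|\gamma|+1$.

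The event following $\gamma$ is thus a nonconstant function of the first pattern alone. That pattern is uniform on $\mathcal C$, so each possible event has probability at least $1/k$, and at least one of them differs from $e$. $\blacksquare$
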